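# ECM Estimation of Heterogeneous Graphical Models: Any Separation and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized Expectation Conditional Maximization (ECM) algorithm for estimating $K$ sparse Gaussian graphical models from unlabeled data. Hao, Sun, Liu and Cheng bounded its error under a strong separability condition, with tuning parameters that depend on the truth. We show that the iterates contract locally whenever the clusters are distinct, with fixed tuning and no sample splitting. The contraction factor is governed by the fraction of information that survives the loss of the labels, and we bound this fraction from below independently of the dimension. Once the clusters are separated by a multiple of $\sqrt{\log K}$, the error summed over clusters is of order $\sqrt{\{K^3(p+s)+K^2s\log p\}/n}$ for $p$ variables and $s$ edges. A matching lower bound holds even when the labels are observed. For larger separations, the region of contraction grows in proportion to the separation and the guarantee extends to $p\gg n$.

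# 1 Introduction

A Gaussian graphical model encodes conditional dependence in the support of a precision matrix. When a sample mixes several subpopulations, such as subtypes of a tumor, their graphs often share many edges and are best estimated jointly (Danaher et al., 2014). The memberships are frequently unknown. For this situation Hao et al. (2018) proposed SCAN, an ECM algorithm (Meng and Rubin, 1993) that alternates between soft clustering and a group graphical lasso.

Their Theorem 3.9 and Corollary 3.14 (arXiv numbering) bound the error of a warm-started iterate, summed over clusters, by a multiple of

$$\max_k\|\Omega_k^*\|_\infty\left(\sqrt{\frac{K^5d\log p}{n}}+\sqrt{\frac{K^3(Ks+p)\log p}{n}}\right).\tag{1.1}$$

Here $d$ is the sparsity of the means and $\|\cdot\|_\infty$ is the largest absolute row sum. The result assumes that the posterior label probabilities are almost surely close to zero or one. It also needs $n\gtrsim K^3p\log p$, and it tunes each iteration using the unknown error of the previous one.

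We improve this result in two ways. First, we remove the separability condition. From a starting value at a small distance $\alpha$ from the truth, the iterates satisfy

$$\|\Theta^{(t)}-\Theta^*\|\le\underbrace{\frac C\rho\sqrt{\frac{K^2(p+s)+Ks\log p}{n}}}_{\text{statistical error}}+\underbrace{C\Big(1-\frac\rho2\Big)^t\alpha}_{\text{optimization error}}\tag{1.2}$$

with high probability. The number $\rho$ is the smallest fraction of the labeled-data Fisher information retained by unlabeled data. We prove that $\rho\ge\{\min(\Delta,1)/(2K)\}^{CK^2}$ in every dimension, where $\Delta$ is the smallest distance between two clusters. The clusters may overlap heavily, and they may all have the same mean.

Second, we find the optimal rate. If $\Delta^2\ge C\log K$, then $\rho\ge1/2$ and (1.1) improves to

$$\sqrt{\frac{K^3(p+s)+K^2s\log p}{n}}.\tag{1.3}$$

For $s\le p^{3/2}$ no estimator does better, even with the labels. When the mean differences have bounded entries, the initial and statistical errors need only be below a multiple of $\Delta/\sqrt{\log K}$. This permits $p\gg n$.

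One line of related work gives finite-sample guarantees for EM. The split in (1.2) goes back to Balakrishnan et al. (2017). Wang et al. (2015) and Yi and Caramanis (2015) treated sparse means with known covariance, and Cai et al. (2019) allowed an unknown common covariance. Kwon and Caramanis (2020) reached separation $\sqrt{\log K}$ for spherical components. The closest recent result is that of Bing et al. (2025), who obtain rates optimal up to logarithms for $K$ components with an unknown common covariance and $n>p$. All of these results require the separation to be large. Arbitrary separation has been handled in special models, notably the symmetric two-component mixture (Wu and Zhou, 2021). For unequal covariances, Chen and Zhang (2024) analyze hard assignments in fixed dimension with diverging separation.

A second line concerns information and identifiability. In fixed dimension, the role of $\rho$ in the speed of EM is classical (Dempster et al., 1977), and Nguyen et al. (2026) give sharp separation exponents for estimation with unequal covariances. In high dimension, Städler et al. (2010) assume a lower bound on the Fisher information, while Pham et al. (2026) study the global penalized likelihood estimator with identity covariance. Dimension-free identifiability bounds for a fixed number of components appear in robust learning (Bakshi et al., 2022; Liu and Moitra, 2022). From that literature we take the ideas of using anti-concentration and of eliminating components by differentiation. Our argument evaluates a Wronskian along a random ellipse, which gives the explicit exponent $CK^2$ and needs no bound on the largest distance between clusters.

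As for notation, $[K]=\{1,\dots,K\}$. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $P_n$ for the sample average and KL for the Kullback–Leibler divergence. Positive constants $c,C,c_1,C_0,\dots$ depend only on the number $\beta$ in Section 2.1 unless stated otherwise. Unnumbered constants may change between occurrences.

Section 2 describes the model and the algorithm. Section 3 states the guarantees, and Section 4 discusses their limits. The proofs are in the appendix.

# 2 Methodology

## 2.1 Heterogeneous Graphical Models

Let $(x_i,z_i)$, $i\in[n]$, be independent copies of $(X,Z)$. Here $\mathbb P(Z=k)=\pi_k^*$, and given $Z=k$ the vector $X\in\mathbb R^p$ has the density $f_k^*$ of $N(\mu_k^*,\Sigma_k^*)$. Only the $x_i$ are observed. The off-diagonal support of $\Omega_k^*=(\Sigma_k^*)^{-1}$ is the $k$-th graph.

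A generic parameter is $\Theta=(\pi_k,\mu_k,\Omega_k)_{k\in[K]}$, with positive weights and component densities $f_k$. The error and the separation are

$$\|\Theta-\Theta^*\|^2=\sum_k\Big\{\log^2(\pi_k/\pi_k^*)+\|\mu_k-\mu_k^*\|^2+\|\Omega_k-\Omega_k^*\|_F^2\Big\},$$

$$\Delta_{kl}^2=\|\mu_k^*-\mu_l^*\|^2+\|\Omega_k^*-\Omega_l^*\|_F^2,\qquad\Delta=\min_{k\ne l}\Delta_{kl}.$$

The SCAN criterion is $P_n\log\sum_k\pi_kf_k-\lambda_1\sum_k\|\mu_k\|_1-\mathcal R(\Omega)$, where

$$\mathcal R(\Omega)=\lambda_2\sum_k\sum_{i\ne j}|\Omega_{kij}|+\lambda_3\sum_{i\ne j}\Big(\sum_k\Omega_{kij}^2\Big)^{1/2}.$$

Precision matrices range over $\Xi=\{M:\beta^{-1}I\preceq M\preceq\beta I\}$ for a given $\beta\ge2$.

## 2.2 ECM Algorithm

Given $\Theta$, the E-step computes $L_{\Theta,k}=\pi_kf_k/\sum_l\pi_lf_l$. The CM-step then produces $\Theta^+$ by

$$\pi_k^+=P_nL_{\Theta,k},\qquad\mu_k^+=\arg\min_\mu\ \tfrac12P_n\big[L_{\Theta,k}(x)(x-\mu)^\top\Omega_k(x-\mu)\big]+\lambda_1\|\mu\|_1,\tag{2.1}$$

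$$\Omega^+=\arg\max_{\Omega'\in\Xi^K}\ \sum_k\frac{\pi_k^+}2\big\{\log\det\Omega_k'-\langle S_k,\Omega_k'\rangle\big\}-\mathcal R(\Omega'),\tag{2.2}$$

where $S_k=P_n[L_{\Theta,k}(x)(x-\mu_k^+)(x-\mu_k^+)^\top]/\pi_k^+$. Both programs are convex. We take them to be solved exactly, in this order.

Table 1: The algorithm

| |
|---|
| **Input**: the data, $K,\beta,\lambda_1,\lambda_2,\lambda_3$, and a starting value $\widetilde\Theta$. |
| **Step 1**: Keep the weights and means of $\widetilde\Theta$. Set $\Omega^{(0)}=\arg\min_{\Omega\in\Xi^K}\frac12\sum_k\Vert\Omega_k-\widetilde\Omega_k\Vert_F^2+K\mathcal R(\Omega)$. |
| **Step 2**: For $t=0,1,\dots$, set $\Theta^{(t+1)}=(\Theta^{(t)})^+$, using the whole sample. |

Because of Step 1, the symmetric matrices $\widetilde\Omega_k$ need not be sparse or lie in $\Xi$.

# 3 Statistical Guarantee

The following two conditions are in force throughout.

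**Condition 3.1.** We have $K,p\ge2$, $\Delta>0$, $\Omega_k^*\in\Xi$ and $\beta^{-1}\le K\pi_k^*\le\beta$. The union of the $K$ graphs has at most $s\ge1$ edges. Each $\mu_k^*$ has at most $d\ge1$ nonzero entries, where $d=p$ is allowed.

Fix $\delta\in(0,1)$ and put $m=K+\lceil\log(p/\delta)\rceil$.

**Condition 3.2.** For some $\gamma\ge C_0$, with $C_0$ a sufficiently large constant,

$$\lambda_3=\gamma\sqrt{\frac m{nK}},\qquad0\le\lambda_2\le\frac{\lambda_3}{\sqrt K},\qquad0\le\lambda_1\le\gamma\sqrt{\frac p{dnK}}.$$

Since $\lambda_1=0$ is allowed, tuning requires no knowledge of $s$, $d$ or $\Delta$. Define

$$\varepsilon=\gamma\sqrt{K(Kp+sm)/n},\qquad\tau=\sqrt{Km/n}\le\varepsilon/\gamma.$$

## 3.1 Population-Based Analysis

Consider vectors $U=(a_k,b_k,A_k)_{k\in[K]}$ with $a_k\in\mathbb R$, $b_k\in\mathbb R^p$ and $A_k$ symmetric. Put $\|U\|^2=\sum_k(a_k^2+\|b_k\|^2+\|A_k\|_F^2)$ and

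$$q_U(x,k)=a_k+b_k^\top(x-\mu_k^*)-\tfrac12\big\langle A_k,(x-\mu_k^*)(x-\mu_k^*)^\top-\Sigma_k^*\big\rangle.$$

The variables $q_U=q_U(X,Z)$ are the labeled-data scores plus constants. An equivalent norm is

$$\|U\|_{\rm I}^2=K\,\mathbb Eq_U^2=\sum_kK\pi_k^*\Big\{a_k^2+b_k^\top\Sigma_k^*b_k+\tfrac12\operatorname{tr}(A_k\Sigma_k^*A_k\Sigma_k^*)\Big\}.$$

**Definition 3.3** (*Retained Information*)**.** Let $\rho=\inf_{U\ne0}\mathbb E\big[\mathbb E(q_U\mid X)^2\big]/\mathbb Eq_U^2$.

Thus $1-\rho$ is the largest fraction of missing information, which is the local rate of unpenalized population EM.

**Theorem 3.4.** In every dimension $p$,

$$\text{(i)}\quad\rho\ge\Big(\frac{\min(\Delta,1)}{2K}\Big)^{CK^2},\qquad\qquad\text{(ii)}\quad\rho\ge1-18\sqrt{\beta K}\,e^{-c\Delta^2}.$$

**Remark 3.5.** The scale $\sqrt{\log K}$ in (ii) is necessary. Take equal weights, and let $q_U(x,k)=a_k$ with independent random signs $a_k$. Averaging over the signs gives $\rho\le\mathbb E\sum_kL_{\Theta^*,k}^2\le\mathbb E\max_kL_{\Theta^*,k}$. By Fano's inequality this is at most $(\log2+C\max_{k,l}\Delta_{kl}^2)/\log K$.

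**Remark 3.6.** With equal weights there is a point where the two largest posterior probabilities tie, and their product there is at least $K^{-2}$. The separability condition of Hao et al. (2018) bounds this product almost surely by a quantity that tends to zero as $p$ grows. For fixed $K$ it therefore fails in high dimension, however far apart the clusters are.

## 3.2 Sample-Based Analysis

We partition the coordinates of $U$ into blocks of dimension at most $m$. Each pair $i<j$ gives an *edge block* $(A_{kij})_{k\in[K]}$. The other $K(2p+1)$ coordinates are divided arbitrarily into $\lceil K(2p+1)/m\rceil$ *dense blocks*. There are at most $e^{2m}$ blocks. Let $\|U\|_{\mathcal B}$ be the sum of the norms of the projections of $U$ onto the blocks.

For $\Theta$ with all $\Omega_k\in\Xi$, define

$$V=V(\Theta)=\big(\log(\pi_k/\pi_k^*),\ \Omega_k(\mu_k-\mu_k^*),\ \Omega_k-\Omega_k^*\big)_{k\in[K]},\qquad\mathcal E(\Theta)^2=\|V\|_{\rm I}^2+\tfrac12\gamma\tau\|V\|_{\mathcal B}.$$

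Then $\|\Theta-\Theta^*\|\le C\mathcal E(\Theta)$. We abbreviate $\mathcal E=\mathcal E(\Theta)$ and $\mathcal E_+=\mathcal E(\Theta^+)$. The E-step enters the analysis through the linear functional

$$G_\Theta(U)=K\Big\{P_n\sum_kL_{\Theta,k}\,q_U(\cdot,k)-\mathbb Eq_U\Big\}.$$

**Lemma 3.7** (*Uniform Gradient Stability*)**.** Let $0<\eta\le1/4$. With probability at least $1-\delta/2$, for all $\Theta$ with $\mathcal E+\varepsilon\le c\eta^4$ and all $U$,

$$G_\Theta(U)\le(1-\rho+C\sqrt\eta)(\mathcal E+\varepsilon)\|U\|_{\rm I}+C\tau\|U\|_{\mathcal B}.$$

The coefficient of $1-\rho$ is exactly one, which is why any $\rho>0$ suffices. The next lemma applies far from the truth.

**Lemma 3.8** (*Contraction at Large Distances*)**.** Suppose that all entries of all differences $\mu_k^*-\mu_l^*$ lie in $[-\beta,\beta]$. Let $\max(\tau^2,\gamma^{-2})\le\eta\le c$ and $R^2=\Delta^2/\log(K^2/\eta)$. With probability at least $1-\delta/2$, every $\Theta$ with $1+\mathcal E^2\le\eta R^2$ satisfies

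$$\mathcal E_+^2\le C\varepsilon^2+C\sqrt\eta\,(1+\mathcal E^2).$$

## 3.3 Statistical Error versus Optimization Error

In the next two theorems the event of high probability does not depend on $\widetilde\Theta$. The starting value may therefore be computed from the same data.

**Theorem 3.9.** Suppose that $\alpha+\varepsilon/\rho\le c\rho^8$. With probability at least $1-\delta$, for every starting value with $\|\widetilde\Theta-\Theta^*\|\le\alpha$ and every $t\ge0$,

$$\|\Theta^{(t)}-\Theta^*\|\le\frac{C\varepsilon}\rho+C\Big(1-\frac\rho2\Big)^t\alpha.$$

**Theorem 3.10.** Suppose that all entries of all differences $\mu_k^*-\mu_l^*$ lie in $[-\beta,\beta]$, and that

$$n\ge C_1Km,\qquad\Delta^2\ge C_1(1+\alpha^2+\varepsilon^2)\log K.$$

With probability at least $1-\delta$, for every starting value with $\|\widetilde\Theta-\Theta^*\|\le\alpha$ and every $t\ge0$,

$$\|\Theta^{(t)}-\Theta^*\|\le C\varepsilon+C(3/4)^t\alpha.$$

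Theorem 3.10 does not require $\varepsilon$ to be small. For example, let $K$ be fixed, $s\asymp p$ and $\alpha\asymp\varepsilon$. It then applies for $\log p\ll n\ll p$ once $\Delta^2$ exceeds a multiple of $p\log p/n$. The squared error per node is $O(\log p/n)$.

**Corollary 3.11.** Take $\gamma=C_0$ and $\delta=1/p$. Assume one of the following.

- (a) $\Delta^2\ge C\log K$ and $\alpha+\varepsilon\le c$.
- (b) The hypotheses of Theorem 3.10 hold.
- (c) $K\le K_0$, $\Delta\ge\Delta_0$ and $\alpha+\varepsilon\le c$, for arbitrary $K_0$ and $\Delta_0>0$. In this case $c$ and $C$ also depend on $K_0$ and $\Delta_0$.

Then, with probability at least $1-1/p$, for all $t\ge C\log(2+\alpha/\varepsilon)$,

$$\sum_k\Big(\|\mu_k^{(t)}-\mu_k^*\|+\|\Omega_k^{(t)}-\Omega_k^*\|_F\Big)\le C\sqrt K\,\varepsilon_0,\qquad\varepsilon_0=\sqrt{\frac{K^2(p+s)+Ks\log p}n}.$$

This is the rate (1.3). Neither the labels nor a warm start can improve it.

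**Theorem 3.12.** Let $p$ exceed an absolute constant, $1\le s\le p^{3/2}$ and $n\ge(1+s/p)^2K\log p$. Let $\Theta^\dagger$ have equal weights, identity precision matrices and arbitrary distinct means. Consider the parameters that satisfy Condition 3.1, share the weights and means of $\Theta^\dagger$, and lie within distance $\varepsilon_0$ of it. For every estimator based on $(x_i,z_i)_{i\le n}$, one of these parameters gives

$$\mathbb P\Big(\sum_k\|\widehat\Omega_k-\Omega_k^*\|_F\ge c\sqrt K\,\varepsilon_0\Big)\ge\frac12.$$

The condition on $n$ holds whenever $\varepsilon_0\le1/2$. It also holds when $s\le p$ and $n\ge4K\log p$, so the lower bound covers $p\gg n$ as well.

# 4 Discussion

Distinct clusters suffice for local linear convergence of penalized ECM, with constants free of the dimension. Whenever $\rho$ is bounded below, the iterates attain the known-label minimax rate, including its dependence on $K$.

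Like the result of Hao et al. (2018), ours is local: we do not construct the starting value. We also assume that $K$ and $\beta$ are given. As $\rho\to0$ we do not claim optimality, and the exponents in Theorems 3.4(i) and 3.9 can probably be reduced.

# APPENDIX

We use the following standard inequalities. For (T1) see Janson (1997), and for (T2)–(T4) see Boucheron et al. (2013).

- **(T1)** A polynomial $P$ of degree at most two in a Gaussian vector satisfies $\|P\|_{L^j}\le(j-1)\|P\|_{L^2}$ for $j\ge2$.
- **(T2)** If $Y_1,\dots,Y_N$ are independent and $\mathbb E|Y_i|^j\le j!\,vb^{j-2}$ for $j\ge2$, then $|\sum_i(Y_i-\mathbb EY_i)|\le2\sqrt{Nv\nu}+b\nu$ with probability at least $1-2e^{-\nu}$.
- **(T3)** For a standard Gaussian vector $\xi$ and symmetric $M$, $|\xi^\top M\xi-\operatorname{tr}M|\le C(\|M\|_F\sqrt\nu+\|M\|_2\nu)$ with probability at least $1-2e^{-\nu}$.
- **(T4)** With probability at least $1-e^{-\nu}$, a standard Gaussian vector is within distance $\sqrt{2\nu}$ of a given set of probability at least $1/2$.
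- **(T5)** A nonzero polynomial $P$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P(|P|\le u\,\mathbb E|P|)\le Cu^{1/4}$ (Carbery and Wright, 2001).
- **(T6)** Let a parameter be uniform on a finite set. Suppose that every ball of radius $r$ has prior mass at most $e^{-M}$, and that every data law has divergence at most $J$ from one fixed law. Then any estimator has error at most $r$ with probability at most $(J+\log2)/M$ (Fano's inequality; see Duchi and Wainwright, 2013).

# A Proof of Theorem 3.9

Let $\mathcal M$ be the span of the dense blocks and the blocks of the true edges. It contains at most $3(Kp+sm)/m$ blocks. By Cauchy–Schwarz,

$$\gamma\tau\|U\|_{\mathcal B}\le2\varepsilon\|U\|\qquad\text{for }U\in\mathcal M.\tag{A.1}$$

On each edge block, $K\mathcal R$ is a norm lying between $\gamma\tau\|\cdot\|$ and $3\gamma\tau\|\cdot\|$. The usual decomposability argument (Negahban et al., 2012) therefore gives, for every $U$ with matrix part $A$,

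$$K\{\mathcal R(\Omega^*+A)-\mathcal R(\Omega^*)\}\ge\gamma\tau\|U_{\mathcal M^\perp}\|_{\mathcal B}-3\gamma\tau\|U_{\mathcal M}\|_{\mathcal B}\ge\gamma\tau\|U\|_{\mathcal B}-8\varepsilon\|U\|.\tag{A.2}$$

**Lemma A.1.** If $\|\widetilde\Theta-\Theta^*\|\le\alpha$, then $\mathcal E(\Theta^{(0)})\le C(\alpha+\varepsilon)$.

**Proof of Lemma A.1:** Let $U=(0,0,\Omega_k^{(0)}-\Omega_k^*)_k$. First-order optimality in Step 1 gives $\|U\|^2+K\{\mathcal R(\Omega^{(0)})-\mathcal R(\Omega^*)\}\le\alpha\|U\|$. By (A.2),

$$\|U\|^2+\gamma\tau\|U\|_{\mathcal B}\le(\alpha+8\varepsilon)\|U\|\le(\alpha+8\varepsilon)^2.$$

The vector $V(\Theta^{(0)})-U$ lies in $\mathcal M$ and has norm at most $\beta\alpha$. Applying (A.1) to it completes the proof. ∎

**Lemma A.2.** Suppose that $\pi_k^+\ge\pi_k^*/2$ for all $k$, and that for some $g,g_0\ge0$,

$$G_\Theta(U)\le g\|U\|_{\rm I}+g_0+\tfrac12\gamma\tau\|U\|_{\mathcal B}\qquad\text{whenever }\max_k\|A_k\|_2\le\beta.$$

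Then:

- (i) $\mathcal E_+\le C(g+\sqrt{g_0}+\varepsilon)$.
- (ii) If $g_0=0$ and $\mathcal E+\mathcal E_+\le c$, then $\mathcal E_+\le\{1+C(\mathcal E+\mathcal E_+)\}g+C\varepsilon$.

**Proof of Lemma A.2:** Write $V^+=V(\Theta^+)=(a_k,b_k,A_k)_k$, $u_k=\mu_k^+-\mu_k^*$ and $\bar u_k=P_n[L_{\Theta,k}(x)(x-\mu_k^*)]/\pi_k^+$. For $\kappa\in\{1,\beta^2\}$ we use the test vector $U=(a_k,(\kappa\Omega_k+A_k)u_k,A_k)_k$.

The weighted second moment about $\mu_k^*$ is $S_k+\bar u_ku_k^\top+u_k\bar u_k^\top-u_ku_k^\top$. Hence

$$G_\Theta(U)=K\sum_k\Big[(\pi_k^+-\pi_k^*)a_k+\pi_k^+\Big\{\kappa u_k^\top\Omega_k\bar u_k+\tfrac12u_k^\top A_ku_k-\tfrac12\langle A_k,S_k-\Sigma_k^*\rangle\Big\}\Big].$$

First-order optimality in (2.1) and (2.2), in the direction of the truth, gives

$$\pi_k^+u_k^\top\Omega_k(\bar u_k-u_k)\ge\lambda_1(\|\mu_k^+\|_1-\|\mu_k^*\|_1)\ge-\lambda_1\sqrt d\,\|u_k\|,$$

$$\sum_k\frac{\pi_k^+}2\langle A_k,\Sigma_k^+-S_k\rangle\ge\mathcal R(\Omega^+)-\mathcal R(\Omega^*).$$

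Now use $\Sigma_k^*-\Sigma_k^+=\Sigma_k^*A_k\Sigma_k^+$, the bound $K\lambda_1\sqrt{Kd}\le\varepsilon$, and (A.2). They give $G_\Theta(U)\ge J_\kappa+\gamma\tau\|V^+\|_{\mathcal B}-C\varepsilon\|V^+\|$, where

$$J_\kappa=K\sum_k\Big[\pi_k^*(e^{a_k}-1)a_k+\pi_k^+\Big\{u_k^\top(\kappa\Omega_k+\tfrac12A_k)u_k+\tfrac12\operatorname{tr}(A_k\Sigma_k^*A_k\Sigma_k^+)\Big\}\Big].$$

The vector $U-V^+$ lies in $\mathcal M$ and has norm at most $C\|V^+\|$. The hypothesis and (A.1) therefore yield

$$J_\kappa+\tfrac12\gamma\tau\|V^+\|_{\mathcal B}\le g\|U\|_{\rm I}+g_0+C\varepsilon\mathcal E_+.\tag{A.3}$$

For $\kappa=\beta^2$ we have $\kappa\Omega_k+A_k/2\succeq(\beta/2)I$. Since also $e^{a_k}\ge1/2$, it follows that $J_\kappa\ge c\|V^+\|^2$. Then (A.3) gives $c\mathcal E_+^2\le C(g+\varepsilon)\mathcal E_++g_0$, which proves (i).

For $\kappa=1$ we have $U-V^+=(0,(\Omega_k-\Omega_k^*)u_k,0)_k$, so $\|U\|_{\rm I}\le(1+C\mathcal E)\mathcal E_+$. In $J_1$ make the replacements

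$$e^{a_k}-1\to a_k,\quad\pi_k^+\to\pi_k^*,\quad u_k=\Sigma_k^+b_k\to\Sigma_k^*b_k,\quad\Omega_k+\tfrac12A_k\to\Omega_k^*,\quad\Sigma_k^+\to\Sigma_k^*.$$

The result is $\|V^+\|_{\rm I}^2$, and each replacement has relative error at most $C(\mathcal E+\mathcal E_+)$. So (A.3) gives $\{1-C(\mathcal E+\mathcal E_+)\}\mathcal E_+^2\le\{(1+C\mathcal E)g+C\varepsilon\}\mathcal E_+$, which proves (ii). ∎

We now prove the theorem. Apply Lemma 3.7 with $\eta=c\rho^2$, small enough that $C\sqrt\eta\le\rho/4$. We claim that on its event, for a small constant $c_1$,

$$\mathcal E+\varepsilon\le c_1\rho^8\quad\Longrightarrow\quad\mathcal E_+\le(1-\rho/2)\mathcal E+C\varepsilon.\tag{A.4}$$

Since $\gamma\ge C_0$, the bound on $G_\Theta$ required by Lemma A.2 holds with $g=(1-3\rho/4)(\mathcal E+\varepsilon)$ and $g_0=0$. Taking $U$ with the single nonzero coordinate $a_k=-1$ gives $K(\pi_k^*-\pi_k^+)\le Cc_1$, so $\pi_k^+\ge\pi_k^*/2$. Part (i) gives $\mathcal E_+\le Cc_1\rho$. Part (ii) then gives $\mathcal E_+\le(1+\rho/4)g+C\varepsilon$, which implies (A.4).

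By Lemma A.1 and induction,

$$\mathcal E(\Theta^{(t)})\le C(1-\rho/2)^t(\alpha+\varepsilon)+C\varepsilon/\rho.$$

The assumption $\alpha+\varepsilon/\rho\le c\rho^8$ keeps the hypothesis of (A.4) valid at every step. This proves Theorem 3.9. ∎

## A.1 Proof of Theorem 3.10 and Corollary 3.11

For large $C_1$, Theorem 3.4(ii) gives $\rho\ge1/2$. Work on the events of (A.4) and Lemma 3.8, and put $c_2=c_1/2^8$. Suppose that $1+\mathcal E^2\le\eta R^2$, with $\eta$ chosen below.

If $\mathcal E+\varepsilon\le c_2$, then (A.4) gives $\mathcal E_+\le\frac34\mathcal E+C\varepsilon$. Otherwise $1\le(\mathcal E+\varepsilon)^2/c_2^2$, and Lemma 3.8 gives

$$\mathcal E_+^2\le C\varepsilon^2+C\sqrt\eta\,(1+c_2^{-2})(\mathcal E+\varepsilon)^2.$$

Fix $\eta$, depending only on $\beta$, so that the coefficient of $(\mathcal E+\varepsilon)^2$ is at most $1/4$. Then again $\mathcal E_+\le\frac34\mathcal E+C\varepsilon$.

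For large $C_0$ and $C_1$ we have $\max(\tau^2,\gamma^{-2})\le\eta$. Induction gives $\mathcal E(\Theta^{(t)})\le C(3/4)^t\alpha+C\varepsilon$, because the assumption on $\Delta$ preserves $1+\mathcal E^2\le\eta R^2$. This proves Theorem 3.10.

In cases (a) and (c) of the corollary, Theorem 3.4 bounds $\rho$ from below and Theorem 3.9 applies. In all three cases, therefore, $\|\Theta^{(t)}-\Theta^*\|\le C\varepsilon\le C\varepsilon_0$ for the stated $t$. Cauchy–Schwarz contributes the factor $\sqrt{2K}$. ∎

## A.2 Proof of Theorem 3.12

We use random matrices $\Omega_k=I+aE_k$, where $E_k$ is symmetric with entries in $\{0,\pm1\}$ and at most $C(1+s/p)$ nonzero entries per row. The two choices of $a$ below involve a small constant $c'$. They give $\|aE_k\|_2\le1/2$ and distance at most $\varepsilon_0$ from $\Theta^\dagger$. The labeled sample has divergence at most $C(n/K)a^2\sum_k\|E_k\|_F^2$ from its law under $\Theta^\dagger$.

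Distances below refer to the metric $\sum_k\|\cdot\|_F$. To apply (T6) it suffices to bound the mass of balls centered at members of the family, at the cost of halving the radius.

**Unknown values.** Fix a graph with $s$ edges and degrees at most $C(1+s/p)$. Place $N=K(p+s)$ independent signs on the diagonals and edges of $E_1,\dots,E_K$. Take $a=c'\sqrt{K/n}$, so the divergence is at most $Cc'^2N$.

Let $h_k\le p+s$ count the signs of $E_k$ that differ from a given member. With probability at least $1-e^{-N/8}$ we have $\sum_kh_k\ge N/4$. The distance is then at least $2a\sum_k\sqrt{h_k}\ge aK\sqrt{p+s}/2$. By (T6), the error is at least $c\sqrt{K^3(p+s)/n}$ with probability at least $1/2$. This suffices if $s\log p\le p$.

**Unknown edges.** Let $s\log p>p$ and $b=\lfloor p^{1/4}\rfloor$. Form $\lfloor p/b\rfloor$ disjoint groups of $b$ nodes. Choose $\lfloor s/b\rfloor$ distinct pairs of groups, with each group in at most $C(1+s/p)$ pairs. Join each pair by an independent uniform perfect matching. The resulting graph has $s'\in[s/2,s]$ edges.

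Let every $E_k$ be its adjacency matrix and take $a=c'\sqrt{\log p/n}$. The divergence is at most $Cc'^2s'\log p$. Any $j$ specified edges are all present with probability at most $(e/b)^j$. Hence the graph shares at least $s'/2$ edges with a given member with probability at most $2^{s'}(e/b)^{s'/2}\le p^{-s'/10}$. Otherwise the distance is at least $Ka\sqrt{s'}$.

By (T6), the error is at least $c\sqrt{K^2s\log p/n}$ with probability at least $1/2$. The larger of the two bounds proves the theorem. ∎

# B Proof of Key Results

For Gaussian densities $f,f'$ with precision matrices in $\Xi$,

$$\mathrm{KL}(f\|f')\asymp-\log\int\sqrt{ff'}\asymp\|\mu-\mu'\|^2+\|\Omega-\Omega'\|_F^2.\tag{B.1}$$

Indeed, let $\vartheta_j\in[\beta^{-2},\beta^2]$ be the eigenvalues of $\Omega^{-1}\Omega'$. Each of the first two quantities is a well-conditioned quadratic form in $\mu-\mu'$ plus a spectral term. These terms are $\frac12\sum_j(\vartheta_j-1-\log\vartheta_j)$ and $\frac12\sum_j\log\{(1+\vartheta_j)/(2\sqrt{\vartheta_j})\}$, both of order $\sum_j(\vartheta_j-1)^2$.

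Expanding the squares gives, for $V=V(\Theta)$,

$$\log\frac{\pi_kf_k(x)}{\pi_k^*f_k^*(x)}=q_V(x,k)-\mathrm{KL}(f_k^*\|f_k).\tag{B.2}$$

Similarly, for $x=\mu_l^*+\xi$ and $v=\mu_l^*-\mu_k^*$,

$$q_U(x,k)=\Big[a_k+b_k^\top v-\tfrac12\langle A_k,vv^\top+\Sigma_l^*-\Sigma_k^*\rangle\Big]+\Big[b_k^\top\xi-\tfrac12\langle A_k,\xi\xi^\top-\Sigma_l^*\rangle\Big]-v^\top A_k\xi,\tag{B.3}$$

$$\log\frac{f_k^*(x)}{f_l^*(x)}=-\mathrm{KL}(f_l^*\|f_k^*)-v^\top\Omega_k^*\xi-\tfrac12\langle\Omega_k^*-\Omega_l^*,\xi\xi^\top-\Sigma_l^*\rangle.\tag{B.4}$$

## B.1 Proof of Theorem 3.4

Write $\mathbb E_k$ for expectation under $f_k^*$.

**Part (ii).** Put $L_k=L_{\Theta^*,k}$ and $q_k=q_U(\cdot,k)$. Then

$$\operatorname{Var}(q_U\mid X)=\sum_{k<l}L_kL_l(q_k-q_l)^2\le2\sum_kL_k(1-L_k)q_k^2.$$

By Cauchy–Schwarz and (T1), the expectation of this is at most $18\sum_k\pi_k^*\,\mathbb E_kq_k^2\,\{\mathbb E_k(1-L_k)\}^{1/2}$. Since $L_l\le\beta\sqrt{f_l^*/f_k^*}$, (B.1) gives $\mathbb E_k(1-L_k)\le\beta Ke^{-c\Delta^2}$. This proves (ii).

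**Part (i).** We first need a lower bound for the Wronskian $W$.

**Lemma B.1.** Let $0<r\le1$, and let $g_1,\dots,g_j$ be analytic and zero-free on the closed disc of radius $jr$ about $\theta_0$. Suppose that there are numbers $\phi_{kl}$ such that, on this disc,

$$|g_k'/g_k-g_l'/g_l-\phi_{kl}|\le|\phi_{kl}|/2-2j/r\qquad(k\ne l).$$

Then $|W(g_1,\dots,g_j)(\theta_0)|\ge\prod_k|g_k(\theta_0)|$.

**Proof of Lemma B.1:** The case $j=1$ is trivial. For $k<j$ let $u_k=g_k'/g_k-g_j'/g_j$ and $h_k=(g_k/g_j)'=u_kg_k/g_j$. Then $|u_k|\ge|\phi_{kj}|/2\ge1$. Cauchy's estimate, applied to $u_k-\phi_{kj}$, gives $|u_k'/u_k|\le1/r$ on the disc of radius $(j-1)r$.

Hence $h_1,\dots,h_{j-1}$ satisfy the hypothesis with $j-1$ in place of $j$. The identity $W(g_1,\dots,g_j)=\pm g_j^{\,j}W(h_1,\dots,h_{j-1})$ completes the induction. ∎

Let $B=2K/\min(\Delta,1)\ge4$. We will show that polynomials $q_k$ of degree at most two with $\max_k\mathbb E_kq_k^2=1$ satisfy

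$$\int\Big|\sum_kq_kf_k^*\Big|\ge B^{-CK^2}.\tag{B.5}$$

This implies (i). Indeed, taking $q_k$ proportional to $\pi_k^*q_U(\cdot,k)$ gives

$$\mathbb E\big[\mathbb E(q_U\mid X)^2\big]\ge\big\{\mathbb E|\mathbb E(q_U\mid X)|\big\}^2\ge B^{-CK^2}\max_k\pi_k^{*2}\,\mathbb E_kq_U(X,k)^2\ge\frac{B^{-CK^2}}{\beta K^2}\,\mathbb Eq_U^2.$$

Relabel so that $\mathbb E_1q_1^2=1$, and put $Q_k=\log(f_k^*/f_1^*)$. Let $D=B^{C_*}$, where $C_*\ge1$ is chosen at the end. The constants below do not depend on $C_*$. Let $\mathcal J=\{k:\Delta_{1k}\le D,\ q_k\not\equiv0\}$, which contains $1$.

**Step I: restriction to a random ellipse.** Let $\xi,\xi'$ be independent $N(0,\Sigma_1^*)$ vectors and $X_\theta=\mu_1^*+\xi\cos\theta+\xi'\sin\theta$. Evaluated at $X_\theta$, the functions $q_k$ and $Q_k$ become real trigonometric polynomials of degree at most two. We keep their names and extend them to complex $\theta$. Put $g_k=q_ke^{Q_k}$ and $|T|_\circ^2=(2\pi)^{-1}\int_0^{2\pi}T^2$. Each $X_\theta$ has density $f_1^*$, so

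$$\int\Big|\sum_kq_kf_k^*\Big|=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\Big|\sum_kg_k(\theta)\Big|\,d\theta.\tag{B.6}$$

By (B.1), (B.3) and (B.4),

$$\mathbb E_1q_k^2\le C(1+\Delta_{1k})^4,\qquad\mathbb E_1Q_k\le-c\Delta_{1k}^2,\qquad\operatorname{Var}_1Q_k\le C\Delta_{1k}^2.$$

The derivative of $X_\theta$ is $N(0,\Sigma_1^*)$ and independent of $X_\theta$. For distinct $k,l\in\mathcal J$ it follows that

$$\mathbb E|Q_k'-Q_l'|_\circ^2\ge c\big\|\Omega_k^*(\mu_l^*-\mu_k^*)+(\Omega_k^*-\Omega_l^*)(\mu_1^*-\mu_l^*)\big\|^2+c\|\Omega_k^*-\Omega_l^*\|_F^2\ge\frac{c\Delta^2}{D^2}.$$

Each squared norm $|\cdot|_\circ^2$ here is a polynomial of degree at most four in $(\xi,\xi')$. Markov's inequality, (T5) and a union bound show that, with probability at least $1/2$,

$$|q_k|_\circ\le C\sqrt K(1+\Delta_{1k})^2,\qquad|Q_k-\mathbb E_1Q_k|_\circ\le C\sqrt K\Delta_{1k}\qquad(k\in[K]),$$

$$|q_1|_\circ\ge c,\qquad|q_k|_\circ>0,\qquad|Q_k'-Q_l'|_\circ\ge(BD)^{-C}\qquad(k\ne l\text{ in }\mathcal J).$$

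Fix such an ellipse. The upper bounds imply

$$|g_k(\theta)|\le\exp(CK-c\Delta_{1k}^2)\qquad\text{for }|\operatorname{Im}\theta|\le1.\tag{B.7}$$

**Step II: a point where the Wronskian is large.** Consider the at most $K^2$ polynomials $q_k$ and $Q_k'-Q_l'$ with indices in $\mathcal J$. Each has the form

$$T(\theta)=\sum_{|h|\le j}T_he^{ih\theta}=T_je^{-ij\theta}\prod_{h=1}^{2j}(e^{i\theta}-\omega_h),$$

with $j\le2$ and $|T_h|=|T_{-h}|$. Put $\sigma=1/(4K^2)$. Choose an angle $u$ at distance at least $2\sigma$ from the arguments of all the roots $\omega_h$, of which there are at most $4K^2$.

On the strip $|\operatorname{Re}\theta-u|\le\sigma$ we have $|e^{i\theta}-\omega_h|\ge c\sigma(|e^{i\theta}|+|\omega_h|)$. Consequently, on this strip,

$$|T'/T|\le C/\sigma,\qquad|T(\theta)|\ge c\sigma^4\max_{\operatorname{Im}\theta'=\operatorname{Im}\theta}|T(\theta')|\ge c\sigma^4\max_h|T_h||e^{i\theta}|^h.$$

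Let $\theta_0=u-i\log M$ with $M\ge1$, and put $\phi_{kl}=(Q_k'-Q_l')(\theta_0)$. A derivative has no constant term, so

$$|q_k(\theta_0)|\ge c\sigma^4|q_k|_\circ,\qquad|\phi_{kl}|\ge c\sigma^4M(BD)^{-C}.$$

On a disc of radius $c\sigma$ about $\theta_0$, the bound on $T'/T$ gives $|g_k'/g_k-g_l'/g_l-\phi_{kl}|\le|\phi_{kl}|/4+C/\sigma$. Taking $M$ to be a sufficiently large constant power of $BD$, we may apply Lemma B.1 with $r=c\sigma/K$. Thus

$$P:=e^{-\sum_{k\in\mathcal J}Q_k}\,W\big((g_k)_{k\in\mathcal J}\big)=\det\big[(\partial_\theta+Q_k')^hq_k\big]_{0\le h<|\mathcal J|,\ k\in\mathcal J}$$

satisfies $|P(\theta_0)|\ge\prod_{k\in\mathcal J}|q_k(\theta_0)|$.

**Step III: return to the real line.** The function $P$ is a trigonometric polynomial of degree at most $2K^2$. Therefore $|P(\theta_0)|\le(4K^2+1)M^{2K^2}\max_{\mathbb R}|P|$, and

$$\max_{\mathbb R}|P|\ge(BD)^{-CK^2}\prod_{k\in\mathcal J}|q_k|_\circ.$$

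Replacing $g_1$ by $F=\sum_{k\in\mathcal J}g_k$ does not change the Wronskian. Since $Q_1=0$, the first column of the determinant becomes $(F^{(h)})_h$. A trigonometric polynomial of degree $j$ satisfies $\|T'\|_\infty\le j\|T\|_\infty$. The entries of any other column $k$ are therefore at most $C(2K+C\sqrt KD)^K|q_k|_\circ$ on the real line. Expanding the determinant and using $|q_1|_\circ\ge c$ gives

$$\max_{h<K}\|F^{(h)}\|_\infty\ge(BD)^{-CK^2}.$$

Let $\|F\|_1$ be the mean of $|F|$ over a period. By (B.7), the $j$-th Fourier coefficient of $F$ is at most $\min(\|F\|_1,e^{CK-|j|})\le\|F\|_1^{1/2}e^{CK-|j|/2}$ in modulus. Hence $\|F^{(h)}\|_\infty\le(CK)^K\|F\|_1^{1/2}$ for $h<K$, and

$$\|F\|_1\ge(BD)^{-CK^2}=B^{-C(1+C_*)K^2}.$$

By (B.7), the terms outside $\mathcal J$ contribute at most $K\exp(CK-cB^{2C_*})$. Since $B\ge2K\ge4$, a large constant $C_*$ makes this less than half of the last bound. Together with (B.6), this proves (B.5). ∎

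## B.2 Proof of Lemma 3.7

We may assume $\tau\le1$, since otherwise the statement is empty. By (T1) and $\pi_k^*\le\beta/K$,

$$\mathbb E|q_U|^j\le K^{-1}j!\,(C\|U\|)^j\qquad(j\ge2).\tag{B.8}$$

By Jensen's inequality the same bound holds for $\bar q_U=\mathbb E(q_U\mid X)$. Apply (T2) with $\nu=Cm$ on a $1/2$-net of the unit sphere of each block. With probability at least $1-e^{-m}$, for all $U$,

$$K|P_n\bar q_U-\mathbb Eq_U|+K\Big|\frac1n\sum_iq_U(x_i,z_i)-\mathbb Eq_U\Big|\le C\tau\|U\|_{\mathcal B}.\tag{B.9}$$

For an arbitrary vector $V$, put $Y=q_V-\bar q_V$ and define

$$\psi_V(X)=\log\mathbb E(e^Y\mid X),\qquad\Psi(V)=KP_n\psi_V,\qquad H(V)=\tfrac12K\,\mathbb EY^2.$$

Both $\Psi$ and $H$ are nonnegative and convex. We compare their values on a net and then their gradients. This is a quantitative, sparse form of the classical convexity lemma (Pollard, 1991).

**Step I: one point.** Let $\|V\|\le c$. The variable $Y$ obeys (B.8) with a larger constant. We have $\psi_V=\log(1+\varphi)$, where

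$$0\le\varphi=\mathbb E(e^Y-1-Y\mid X)\le\mathbb E(Y^2e^{|Y|}\mid X).$$

Taylor's theorem gives

$$|\mathbb E\psi_V-\tfrac12\mathbb EY^2|\le\mathbb E\big(|Y|^3e^{|Y|}+Y^4e^{2|Y|}\big)\le C\|V\|^3/K.$$

Let $\kappa=c'/\|V\|\ge1$ with $c'$ small. By Jensen's inequality, $\psi_V^2\le\mathbb E(Y^4e^{2|Y|}\mid X)$ and $e^{\kappa\psi_V}\le\mathbb E(e^{\kappa|Y|}\mid X)$. Increasing functions of $|Y|$ are positively correlated given $X$, so

$$\mathbb E\,\psi_V^2e^{\kappa\psi_V}\le\mathbb E\,Y^4e^{3\kappa|Y|}\le C\|V\|^4/K.$$

Thus (T2) applies with $v=C\|V\|^4/K$ and $b=1/\kappa$. With probability at least $1-2e^{-\nu}$,

$$|\Psi(V)-H(V)|\le C\big(\|V\|^3+\|V\|^2\sqrt{K\nu/n}+\|V\|K\nu/n\big).\tag{B.10}$$

**Step II: all points.** Let $h\ge1$ be an integer such that $r=\eta\tau\sqrt h\le c\eta^4$. Let $\mathcal S$ be the set of vectors of norm at most $r$ supported on at most $h$ blocks. Choose $\mathcal N\subset\mathcal S$ containing an $\eta r$-net for each maximal support, with $|\mathcal N|\le e^{2mh}(3/\eta)^{mh}$.

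Apply (B.10) with $\nu=Cmh/\eta$, so that $K\nu/n=Cr^2/\eta^3$. Except with probability $e^{-mh}$,

$$|\Psi-H|\le Cr^3/\eta^3\le\eta r^2\qquad\text{on }\mathcal N\cup4\mathcal N.$$

The failure probabilities for all $h$ and for (B.9) sum to at most $3e^{-m}\le\delta/2$.

Let $\mathcal K=\operatorname{conv}\mathcal S$. A ball is contained in twice the convex hull of a net at half its radius, so $2\mathcal K\subset\operatorname{conv}(4\mathcal N)$. By convexity, $\Psi$ and $H$ take values in $[0,Cr^2]$ on $2\mathcal K$.

Sorting the blocks of any vector $V$ by decreasing norm and grouping them $h$ at a time gives

$$V=V_0+V_1+\cdots,\qquad\sum_{j\ge1}\|V_j\|\le\|V\|_{\mathcal B}/\sqrt h.\tag{B.11}$$

If $\|V\|\le r$ and $\tau\|V\|_{\mathcal B}\le r^2$, the last sum is at most $\eta r$. Hence $V=V'+2\eta V''$ with $V'\in\mathcal N$ and $V''\in\mathcal K$.

The function $u\mapsto\Psi(V'+uV'')$ is convex on $[-1,1]$ with values in $[0,Cr^2]$. It therefore changes by at most $C\eta r^2$ between $u=0$ and $u=2\eta$. The same holds for $H$, so $|\Psi(V)-H(V)|\le C\eta r^2$.

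Put $N(V)^2=\|V\|^2+\tau\|V\|_{\mathcal B}+\tau^2$. Choosing $h=\lceil N(V)^2/(\eta\tau)^2\rceil$ gives $N(V)\le r\le2N(V)$. Thus

$$|\Psi(V)-H(V)|\le C\eta N(V)^2\qquad\text{whenever }N(V)\le c\eta^4.\tag{B.12}$$

**Step III: gradients.** Let $r=N(V)\le c\eta^4/3$. If $\|U\|\le\sqrt\eta\,r$ and $\tau\|U\|_{\mathcal B}\le r^2$, then $N(V+U)\le3r$. Since $\Psi$ is convex and $H$ is quadratic, (B.12) gives

$$\langle\nabla\Psi(V)-\nabla H(V),U\rangle\le(\Psi-H)(V+U)-(\Psi-H)(V)+H(U)\le C\eta r^2.$$

By homogeneity, the left side is at most $C\sqrt\eta\,r\|U\|+C\eta\tau\|U\|_{\mathcal B}$ for every $U$. By Cauchy–Schwarz and Definition 3.3,

$$\langle\nabla H(V),U\rangle=K\,\mathbb E\operatorname{Cov}(q_V,q_U\mid X)\le(1-\rho)\|V\|_{\rm I}\|U\|_{\rm I}.$$

Finally, let $V^\circ$ be $V(\Theta)$ with $\mathrm{KL}(f_k^*\|f_k)$ subtracted from each $a_k$. By (B.2),

$$G_\Theta(U)=\langle\nabla\Psi(V^\circ),U\rangle+K(P_n\bar q_U-\mathbb Eq_U).$$

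By (B.1) and (A.1), $\|V^\circ\|_{\rm I}\le\mathcal E+C\mathcal E^2$ and $N(V^\circ)\le C(\mathcal E+\varepsilon)$. The gradient bounds at $V^\circ$ and (B.9) prove the lemma. ∎

## B.3 Proof of Lemma 3.8

We measure labeling errors by a separation-weighted loss, as Gao and Zhang (2022) do for hard assignments. Bing et al. (2025) also pair such a loss with a local contraction argument.

**Step I: a bound for every labeling.** Condition on the true labels. For $\zeta\in[K]^n$ put

$$\mathcal I=\{i:\zeta_i\ne z_i\},\qquad\mathcal D=\sum_{i\in\mathcal I}\Delta_{\zeta_iz_i}^2,\qquad\nu=\nu_\zeta=\frac{\eta n}K+|\mathcal I|\log\frac{K^2}\eta.$$

Then $\nu\ge\max(m,|\mathcal I|)$ and $\sum_\zeta e^{-\nu_\zeta}\le e^{-\eta n/K}(1+\eta/K)^n\le1$.

For $i\in\mathcal I$ write $k=\zeta_i$, $l=z_i$, $\xi_i=x_i-\mu_l^*$ and $v_i=\mu_l^*-\mu_k^*$. Throughout, $U$ satisfies $\max_k\|A_k\|_2\le\beta$. By (B.3),

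$$T_\zeta(U):=\sum_{i\in\mathcal I}\{q_U(x_i,k)-q_U(x_i,l)\}=T_0(U)+T_1(U)-T_2(U),$$

where $T_0$ is nonrandom and

$$T_1(U)=\sum_{i\in\mathcal I}\Big\{(b_k-b_l)^\top\xi_i-\tfrac12\langle A_k-A_l,\xi_i\xi_i^\top-\Sigma_l^*\rangle\Big\},\qquad T_2(U)=\sum_{i\in\mathcal I}v_i^\top A_k\xi_i.$$

We may assume $\Delta^2\ge R^2\ge1/\eta$, since otherwise the statement is empty. Then $|T_0(U)|\le C\mathcal D(1+\|U\|/\Delta)$. Let $T_*$ be $\sum_{i\in\mathcal I}\log(f_k^*/f_l^*)(x_i)$ minus its mean. Each of the next three bounds fails with probability at most $e^{-2\nu}$.

*Bounding $T_*$.* By (B.4), (T3) and the Gaussian tail bound, $|T_*|\le C(\sqrt{\nu\mathcal D}+\nu)$.

*Bounding $T_1$.* Take $1/2$-nets of the unit spheres of all supports with at most $h=\lfloor\nu/m\rfloor$ blocks. Together they have at most $e^{C\nu}$ points. By (T1) and (T2), $|T_1(U)|\le C\nu\|U\|$ on all these supports. By (B.11), $|T_1(U)|\le C(\nu\|U\|+\sqrt{\nu m}\|U\|_{\mathcal B})$ for all $U$.

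*Bounding $T_2$.* If $U$ is a unit vector in one block, each row of $A_k$ has at most one nonzero entry. Hence $\|A_kv_i\|\le\beta$, and $T_2(U)$ is Gaussian with variance at most $C|\mathcal I|$. A net in each block shows that, with probability at least $1/2$, $|T_2(U)|\le C\sqrt{|\mathcal I|m}\|U\|_{\mathcal B}$ for all $U$. By (T4), the vector $(\xi_i)_{i\in\mathcal I}$ is within distance $C\sqrt\nu$ of this event. Therefore $|T_2(U)|\le C(\sqrt{\nu m}\|U\|_{\mathcal B}+\sqrt{\nu\mathcal D})$.

These bounds hold for all $\zeta$, together with (B.9), except with probability $4e^{-m}\le\delta/2$. Put $y=K\mathcal D/n$. Since $K\nu/n\le\eta+y/R^2\le\eta(1+y)$, we obtain

$$\frac Kn\big(\nu+|T_*|+|T_1(U)|+|T_2(U)|\big)\le C\Big\{\sqrt\eta\,(1+y+\|U\|)+\tau\|U\|_{\mathcal B}+\frac y{R^2}\big(\|U\|+\tau\|U\|_{\mathcal B}\big)\Big\}.\tag{B.13}$$

**Step II: the E-step.** Let $w(\zeta)=\prod_iL_{\Theta,\zeta_i}(x_i)$, a distribution on labelings, and let $\bar y=\mathbb E_wy$. Put $\Gamma_\zeta=\log\{w(\zeta)/w(z)\}\ge\log w(\zeta)$. By (B.2), with $V=V(\Theta)$,

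$$\Gamma_\zeta=\sum_{i\in\mathcal I}\Big\{\log\frac{\pi_k}{\pi_l}-\mathrm{KL}(f_l^*\|f_k)+\mathrm{KL}(f_l^*\|f_l)\Big\}+T_*+T_1(V)-T_2(V).$$

By (B.1), each summand is at most $C(1+\mathcal E^2)-c\Delta_{kl}^2$. Since $1+\mathcal E^2\le\eta\Delta^2$, their sum is at most $-c\mathcal D$.

Moreover, $\|V\|\le C(1+\mathcal E^2)\le C\eta R^2$ and $\tau\|V\|_{\mathcal B}\le2\sqrt\eta\,\mathcal E^2$. So (B.13) gives

$$\frac Kn(\Gamma_\zeta+\nu_\zeta)\le-cy+C\sqrt\eta\,(1+y+\mathcal E^2).$$

Jensen's inequality and $\sum_\zeta e^{-\nu_\zeta}\le1$ give $\mathbb E_w(\Gamma_\zeta+\nu_\zeta)\ge\mathbb E_w\{\log w(\zeta)+\nu_\zeta\}\ge0$. For small $\eta$ it follows that

$$\bar y\le C\sqrt\eta\,(1+\mathcal E^2)\le\eta R^2.\tag{B.14}$$

**Step III: the CM-step.** By (B.9) and (B.14), $K|\pi_k^+-\pi_k^*|\le C\tau+\bar y/\Delta^2\le C\sqrt\eta$. Hence $\pi_k^+\ge\pi_k^*/2$. Next,

$$G_\Theta(U)=K\Big\{\frac1n\sum_iq_U(x_i,z_i)-\mathbb Eq_U\Big\}+\frac Kn\,\mathbb E_wT_\zeta(U).$$

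Combine (B.9), (B.13) and the bound on $T_0$ with $\bar y/R^2\le\eta$ and $\bar y/\Delta\le\sqrt{\bar y}$. This gives

$$G_\Theta(U)\le C\sqrt{\bar y+\eta}\,\|U\|_{\rm I}+C(\bar y+\sqrt\eta)+C\tau\|U\|_{\mathcal B}.$$

Lemma A.2(i) now yields $\mathcal E_+^2\le C(\varepsilon^2+\bar y+\sqrt\eta)$. Substituting (B.14) proves Lemma 3.8. ∎
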